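# The Exact KL Price of Narrow Trellises in Multi-Bit LLM Watermarking under Erasures

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-bit watermarks such as TrellisMark keep decoding cheap by scoring each token against a short window of the payload, and they save distortion by choosing the watermark strength online. We determine how far this design can be improved when each token's score is erased independently with a fixed probability $\varepsilon$. We consider detectors that maximize a sum of token scores, where the scores of unwatermarked text are independent and favor no payload. For $L$ payload bits and trellis width $d$, with $d,L/d\to\infty$, reliable exact recovery requires total KL divergence at least
$$(c_{\rm tr}(\varepsilon)-o(1))\,\frac Ld\log\frac Ld .$$
This holds for every language model, text length and encoder, and it extends from trellises to tree decompositions. The constant is explicit and equals $1/\log(1/\varepsilon)$ exactly when $\varepsilon\ge 1/e$. For $d=o(\log L)$ and high-entropy models with nonrepeating contexts, an online red-list watermark approaches the bound, while TrellisMark's single-head green-list detector cannot do so under any encoder. In the same regime we find the exact constants for detectors that read arbitrary sets of $d$ bits, and for memoryless encoders.

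## 1 Introduction

A multi-bit watermark hides a payload, such as a user identifier, in the output of a large language model (LLM). One wrong bit can identify the wrong user, so the whole payload should be recovered even when part of the text is lost. At the same time, the watermarked model should stay close to the original.

TrellisMark (Anonymous, 2027) combines two ideas for this task. Each token is scored against one of many overlapping payload windows, which permits exact Viterbi decoding. The encoder also watches the decoder's scores and spends its KL budget where the margin is weak. That paper proves a sufficient text length under an assumed margin condition, and a regret bound for a surrogate reward. These results leave a basic question open: *how much KL divergence must any watermark spend if its decoder is to remain a narrow trellis?*

Coupon-collector arguments do not answer this question. The text may be arbitrarily long, and an encoder that knows the key can notice unlucky parts of the payload and repair only those. What the encoder cannot see is which evidence will later be lost. We show that under random erasures this forces a cost of order $(L/d)\log(L/d)$, where $d$ is the number of payload bits in a window. Table 1 gives the leading constants.

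**Table 1:** Optimal KL cost divided by $(L/d)\log(L/d)$, for symmetric additive detectors at erasure rate $\varepsilon$. The lower bounds need $L/d\to\infty$. The matching constructions need $d=o(\log L)$, high entropy and nonrepeating contexts.

| Detector | Arbitrary encoder | Memoryless scheme |
|---|---|---|
| Each token reads any $d$ bits | $c_{\rm loc}=\min\left\{\frac{\varepsilon}{1-\varepsilon},\frac{\log 2}{\log(1/\varepsilon)}\right\}$ | $\frac{\log2}{1-\varepsilon}$ |
| Trellis or tree of width $d\to\infty$ | $c_{\rm tr}$, given by Eq. 2 | $\frac1{1-\varepsilon}$ |

The contributions are the following.

- We prove these lower bounds for every model and text length. The bounds for arbitrary encoders allow feedback and unlimited lookahead.
- Under the conditions in Table 1, we match them with near-linear-time schemes that respect the budget on every trajectory. The optimal trellis scheme keeps TrellisMark's windows but suppresses one color instead of promoting it.
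- We show that TrellisMark's single-head detector, with growing windows, has constant at least $2c_{\rm loc}$, which strictly exceeds $c_{\rm tr}$.
- In the regime of Table 1, we quantify both of TrellisMark's design choices. Trellis structure costs a factor between $1/\log 2$ and $2$. Online allocation saves a factor asymptotic to $1/(2\varepsilon)$ as $\varepsilon\to0$.

## 2 Related Work

**Multi-bit Watermarking.** MPAC assigns each token to one payload position (Yoo et al., 2024), while ArcMark uses the whole payload at every token (Gilani et al., 2026). TrellisMark and PathMark (Qiu et al., 2026) use trellises. Suppressing the color named by the payload is the leave-one-shard-out rule of XMark (Xu et al., 2026). We use that rule and prove its optimality in our setting. Encoders that track the decoder's state appear in Zamir (2024) and Gloaguen et al. (2026).

**Limits on Recovery.** For unrestricted detectors, information bounds force total divergence of order $L$ (Li et al., 2026). Related capacity bounds are given by Gilani et al. (2026) and Kim et al. (2026). Sharp thresholds with an additional logarithm are known for recovery from independent local measurements (Chen et al., 2016; Ahn et al., 2019), where no encoder reacts to the noise. We know of no earlier superlinear KL lower bound for local detectors that covers all encoders.

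**Techniques.** Tilting and averaging over pairs of messages follow Shannon et al. (1967). Averaging over a short subcode is the idea behind Heller's (1968) bound for convolutional codes. Our moment inequality is related to reverse hypercontractivity (Mossel et al., 2013; Nair and Wang, 2017), and its one-bit case at $\varepsilon=1/2$ is essentially Hartigan's (1969) subsample argument. Eq. 5 extends the Hilbert embedding of Jensen–Shannon divergence (Fuglede and Topsøe, 2004). Rare, strong repairs are a classical use of feedback (Kramer, 1969).

## 3 Problem Formulation

Let $P$ be the law of a text $Y=(y_1,\dots,y_T)$, with next-token distributions $p_t$. Given a random key $\kappa$ and a payload $m\in\mathbb F_2^L$, an *encoder* samples from any law $Q_{\kappa,m}$, with conditionals $q_t$. Its cost is
$$B=\mathbb E_\kappa D_{\rm KL}(Q_{\kappa,m}\|P)=\mathbb E\sum_{t=1}^T D_{\rm KL}(q_t\|p_t).\tag{1}$$
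A pathwise budget, as in TrellisMark, is an upper bound on $B$. Logarithms are natural.

An *additive detector* computes score tables $F_1,\dots,F_T:\mathbb F_2^L\to\mathbb R$ from the key and text. Fix $\varepsilon\in(0,1)$ and put $\rho=1-\varepsilon$. Let $\xi_t$ be independent Bernoulli$(\rho)$ variables, independent of the key and text. Recovery succeeds if $m$ is the unique maximizer of $\sum_t\xi_tF_t$. We write $P_{\rm rec}$ for its probability.

**Assumption 1 (Symmetric hashing).** *For every fixed text in the support of $P$, the tables are independent under the random key. For each $t$ and $v\in\mathbb F_2^L$, the shifted table $F_t(\cdot+v)$ has the same law as $F_t$.*

TrellisMark splits the payload into $N$ symbols of $\mathbb F_q$, with $q$ a power of two. With one head, $F_t$ indicates whether the keyed color of $y_t$ equals a random linear function of $w$ consecutive symbols. With any number of heads, its random-key model satisfies Assumption 1 when each context is scored at most once.

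The *read set* of a table is the set of bits on which it depends. A detector is *$d$-local* if every possible read set has at most $d$ bits. It has *width $d$* if there is a tree of bags, each holding at most $d$ bits, such that:

- every possible read set lies in some bag;
- the bags containing any given bit form a nonempty subtree.

Width $d$ permits exact dynamic programming with at most $2^d$ states per bag. A trellis is the case where the tree is a path. TrellisMark has width $d=w\log_2q$.

## 4 Lower Bounds for Local and Trellis Detectors

### 4.1 The Constants

Put $\beta=\varepsilon/\rho$, $\psi(z)=\log(\varepsilon+\rho e^z)$ and $\phi(a)=a\log a-a+1$. For $a,b>0$ define
$$R(a,b)=\sup_{z\in\mathbb R}\{-a\psi(z)-b\psi(-z)\}.$$
This is the large-deviation exponent for erasures to reverse a vote with counts proportional to $a$ and $b$. Define
$$c_{\rm loc}=\min\Big\{\beta,\frac{\log2}{\log(1/\varepsilon)}\Big\},\qquad c_{\rm tr}=\inf_{0<a<1}\frac{\phi(a)}{R(a,1)}.\tag{2}$$
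The numerator $\phi(a)$ is the KL cost of thinning a rare color by the factor $a$. The denominator is the reliability this buys.

**Proposition 1 (The trellis constant).**

1. *$c_{\rm tr}=1/\log(1/\varepsilon)$ if and only if $\varepsilon\ge1/e$.*
2. *For $\varepsilon\le1/2$, we have $2\beta\sqrt{1-\beta^2}\le c_{\rm tr}<2\beta$.*
3. *For every $\varepsilon$, we have $c_{\rm loc}/\log2\le c_{\rm tr}<2c_{\rm loc}$.*

The proof is in Appendix A.

### 4.2 The Cost of Exact Recovery

**Theorem 1 (Lower bounds for all encoders).** *Fix $\varepsilon\in(0,1)$, suppose Assumption 1 holds, and let $K=L/d\to\infty$. For every model, text length, payload and encoder,*
$$B\ge(P_{\rm rec}-o(1))\,c\,K\log K$$
*in each of the following cases:*

*(a) the detector is $d$-local, and $c=c_{\rm loc}$;*

*(b) the detector has width $d\to\infty$, and $c=c_{\rm tr}$;*

*(c) the detector is TrellisMark's with one head, fixed $q$ and $d=w\log_2q\to\infty$, and $c=2c_{\rm loc}$.*

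The proof divides the payload into small groups of bits. Exact recovery forces a typical group to survive erasure except with probability about $1/K$. Unwatermarked text is this robust on a given group with probability at most roughly $K^{-c}$, whatever its length. Each token reads about a $1/K$ fraction of the groups, so the encoder pays for about $K$ independent rare events.

The classes differ in the groups they allow. A general local detector needs groups of one bit. A narrow tree forces many bits to be read together, so large groups are available, and the payload must beat many competitors in each. Appendices B–D give the details.

## 5 Red-List Embedding with Online Repair

### 5.1 Payload Maps and Scores

Each context determines three independent keyed objects:

- an additive map $A_t:\mathbb F_2^L\to\mathbb F_q$;
- a uniformly random coloring $\chi_t$ of the vocabulary by $\mathbb F_q$;
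- a weight $W_t$, equal to $1$ with probability $\eta^{3/2}$ and to $\eta$ otherwise.

Here $\eta$ is a small constant. Steps of weight $1$ are *heavy* and the others are *light*. The detector uses
$$F_t(m')=-W_t\,\mathbf 1\{\chi_t(y_t)=A_tm'\}.\tag{3}$$

In the *window design*, $A_t$ is TrellisMark's random window map with a large constant $q$. In the *block design*, $q=2$ and $A_t$ is a parity of at most $d$ bits from a block somewhat larger than $d$.

To *mark* a step, the encoder multiplies the probabilities of tokens of color $A_tm$ by a constant $a\in(0,1)$ and renormalizes. This is TrellisMark's tilt with the negative strength $\log a$.

### 5.2 Online Repair

For most of the text, the encoder marks only heavy steps. It then flags competitors whose margins are too small. In a short final phase, it marks only the steps that distinguish a flagged competitor from the payload.

Light steps add little noise, but they are numerous enough to repair the deficits that occur. Flags are rare, so repair has negligible cost. Appendix E specifies the parameters.

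**Theorem 2 (Matching constructions).** *Fix $\varepsilon\in(0,1)$ and $\gamma>0$. There is $\omega>0$ with the following property. Let $L\to\infty$ and $1\le d=o(\log L)$. Suppose that contexts never repeat, distinct contexts have independent keyed data, and $\sum_vp_t(v)^2\le\omega$ at every step. Then a detector satisfying Assumption 1 and an online encoder achieve $P_{\rm rec}\to1$ for every payload, with*
$$\sum_tD_{\rm KL}(q_t\|p_t)\le(c+\gamma)K\log K$$
*on every trajectory. One may take a $d$-local detector with $c=c_{\rm loc}$. If $d\to\infty$, one may take a trellis detector of width $d$ with $c=c_{\rm tr}$.*

*Both schemes use $T=O(K\log K)$ tokens and $L^{1+o(1)}$ operations apart from model evaluation, coloring and sampling.*

In this regime, no tree decomposition and no other symmetric additive score improves on sliding windows with a red list. By Proposition 1, the limit $a\to0$, which forbids the red color, is optimal exactly when $\varepsilon\ge1/e$.

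## 6 The Value of Online Allocation

Call a scheme *memoryless* if its tables are i.i.d. with one law $\mu$ for every fixed text, and i.i.d. with some law $\nu$ under watermarked generation. Constant-strength TrellisMark is an example when contexts do not repeat and all next-token distributions agree up to relabeling.

**Theorem 3 (Memoryless schemes).** *Under the hypotheses of Theorem 1(a) or 1(b), a memoryless scheme with $P_{\rm rec}\to1$ has $B\ge(c-o(1))K\log K$, with $c=(\log2)/\rho$ or $c=1/\rho$ respectively. Under the hypotheses of Theorem 2, constant-strength schemes achieve $(c+\gamma)K\log K$. These schemes are memoryless when all next-token distributions agree up to relabeling.*

The proof is in Appendix F. Table 2 evaluates the formulas.

**Table 2:** Leading constants, rounded. The green-list column is a lower bound. The others are sharp under the conditions of Table 1.

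| $\varepsilon$ | Local, online | Trellis, online | One-head green list | Local, memoryless | Trellis, memoryless |
|---|---|---|---|---|---|
| 0.10 | 0.11 | 0.22 | 0.22 | 0.77 | 1.11 |
| 0.40 | 0.67 | 1.09 | 1.33 | 1.16 | 1.67 |
| 0.50 | 1.00 | 1.44 | 2.00 | 1.39 | 2.00 |
| 0.75 | 2.41 | 3.48 | 4.82 | 2.77 | 4.00 |

Online allocation matters most under light erasure, because the encoder then observes most of the randomness that affects decoding. The proven advantage of red lists is largest under heavy erasure. For $\varepsilon\ge1/2$, the single-head green list costs at least $2\log2\approx1.39$ times the optimum.

## 7 Conclusion

We found the leading KL cost of exact recovery under erasures for narrow symmetric additive detectors on high-entropy models. The results are asymptotic and do not predict performance on short payloads. The constructions also accept a large constant factor in length to save distortion.

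Outer codes and nonadditive reranking fall outside the detector classes. Theorem 1(b) covers any number of TrellisMark heads, but the strict gap in Theorem 1(c) is proved for one head only. The sharp constants for $d=\Theta(\log L)$ and for token substitutions remain open.

## A The Erasure Exponent

**Lemma 1 (Curvature).** *For $a,b>0$,*
$$\Gamma(a,b):=-\partial_a\partial_bR(a,b)=\big((a-b)^2+4\beta^2ab\big)^{-1/2}.\tag{4}$$
*If $\varepsilon\le1/2$ and $A,A'$ are i.i.d. positive variables with finite support, then*
$$\mathbb E\,R(A,A')\le2\,\mathbb E\,R(A,1).\tag{5}$$

*Proof.* The objective defining $R$ is strictly concave and tends to $-\infty$ in both directions. Its maximizer satisfies $a\psi'(z)=b\psi'(-z)=:r$. We have $\partial_aR=-\psi(z)$ and $\psi''=\psi'(1-\psi')$. Implicit differentiation gives
$$\Gamma=\frac{\psi'(z)\psi'(-z)}{a\psi''(z)+b\psi''(-z)}=\frac1{2ab/r-a-b}>0.$$
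Since $(1-\psi'(z))/\psi'(z)=\beta e^{-z}$, we have $(a-r)(b-r)=\beta^2r^2$. Hence
$$(2ab/r-a-b)^2=(a+b)^2-4(1-\beta^2)ab,$$
which proves Eq. 4.

If $\varepsilon\le1/2$, then $\beta\le1$ and
$$\Gamma(a,b)=\sum_{n\ge0}\binom{2n}n(1-\beta^2)^n\frac{(ab)^n}{(a+b)^{2n+1}}.$$
Each term is a positive semidefinite kernel, because $(2n)!\,(a+b)^{-2n-1}=\int_0^\infty s^{2n}e^{-sa}e^{-sb}\,ds$. Also $R$ is symmetric and $R(1,1)=0$, so
$$R(a,1)+R(b,1)-R(a,b)=\int_1^a\!\!\int_1^b\Gamma(x,y)\,dy\,dx .$$
The expectation at $(A,A')$ is $\iint\Gamma(x,y)g(x)g(y)\,dx\,dy\ge0$, where $g(x)=\Pr[1<x<A]-\Pr[A<x<1]$. ∎

*Proof of Proposition 1.* Write $R(a)=R(a,1)$ and $\Delta(a)=(a-1)^2+4\beta^2a$. Homogeneity and Eq. 4 give $R''(a)=1/(a\sqrt{\Delta(a)})$, so $\phi''=\sqrt\Delta\,R''$. Both $\phi$ and $R$ vanish at $1$ together with their first derivatives. By Taylor's formula, $\phi(a)/R(a)$ is a weighted average of $\sqrt\Delta$ between $a$ and $1$.

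Now $\Delta(1)=4\beta^2$, and $\Delta$ is increasing on an open interval containing $[1,\infty)$. The ratio is therefore at least $2\beta$ for $a>1$, and less than $2\beta$ for $a$ just below $1$. Thus $c_{\rm tr}<2\beta$, and
$$\phi(a)\ge c_{\rm tr}R(a)\qquad\text{for all }a>0.\tag{6}$$
Since $\Delta\ge4\beta^2(1-\beta^2)$, part 2 follows.

Let $c=1/\log(1/\varepsilon)$. As $a\downarrow0$, we have $R(a)\to1/c$, so $\phi-cR$ extends continuously by zero at $0$. In particular $c_{\rm tr}\le c$.

Suppose $\varepsilon\ge1/e$. Then $1\le c<2\beta$, since $e^z-1<2z$ for $z=\log(1/\varepsilon)\in(0,1]$. The function $\Delta$ is convex with $\Delta(0)\le c^2<\Delta(1)$. Hence $\phi-cR$ is concave on some $[0,a_0]$ and convex on $[a_0,\infty)$, where $a_0<1$. It is nonnegative on the second interval by its tangency at $1$. It is then nonnegative on the first by its endpoint values. So $c_{\rm tr}=c$.

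If $\varepsilon<1/e$, then $(\phi-cR)''\sim(1-c)/a$ with $c<1$. The first derivative tends to $-\infty$ at zero, so $\phi-cR$ takes negative values. This proves part 1.

The upper bound in part 3 follows from $c_{\rm tr}<2\beta$ and $c_{\rm tr}\le c$. The lower bound follows from part 1 when $\varepsilon\ge1/e$. Otherwise $\beta<0.6$, and part 2 gives $c_{\rm tr}\ge1.6\beta$. ∎

**Lemma 2 (Two-point inequality).** *For every real $z$,*
$$e^{-c_{\rm loc}\psi(z)}+e^{-c_{\rm loc}\psi(-z)}\le2 .$$

*Proof.* Put $c=c_{\rm loc}$. The product $\beta\log(1/\varepsilon)$ increases with $\varepsilon$ and equals $\log2$ at $1/2$. So the minimum in Eq. 2 switches terms at $\varepsilon=1/2$.

The left side is even and equals $2$ at zero. For $z\ge0$, its derivative has the sign of $\ell(z)=(c+1)(\psi(z)-\psi(-z))-2z$. Here $\ell(0)=0$ and
$$\ell'(z)=(c+1)\Big(1+\frac{\rho-\varepsilon}{\rho^2+\varepsilon^2+2\rho\varepsilon\cosh z}\Big)-2 .$$
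If $\varepsilon\le1/2$, then $c+1=1/\rho$ and $\ell'\le0$, so the left side is nonincreasing.

If $\varepsilon>1/2$, then $\ell$ is convex, and its sign can change only from negative to positive. The supremum of the left side is then at zero or infinity. Its limit at infinity is $\varepsilon^{-c}=2$. ∎

## B A Single Score Table

Let $V$ be a finite binary vector space. Call $f:V\to\mathbb R$ *$c$-admissible* if, for all nonnegative numbers $(\theta_{\mathbf e})_{\mathbf e\in V}$,
$$\mathbb E_v\exp\Big(-c\,\mathbb E_{\mathbf e}\,\psi\big(\theta_{\mathbf e}(f(v+\mathbf e)-f(v))\big)\Big)\le1,\tag{7}$$
where $v$ and $\mathbf e$ are uniform on $V$. Constant functions are admissible. Admissibility is preserved by translation, positive scaling and adding constants.

**Lemma 3 (Admissible tables).** *(i) The indicator of a coset of a subspace is $2c_{\rm loc}$-admissible. (ii) Every function is $c_{\rm tr}$-admissible.*

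*Proof.* (i) We may take $f=\mathbf 1_U$ for a subspace $U$ of density $p\le1/2$. Put
$$x_{\mathbf e}=-2c_{\rm loc}\psi(-\theta_{\mathbf e}),\qquad y_{\mathbf e}=-2c_{\rm loc}\psi(\theta_{\mathbf e}).$$
For $v\in U$, the exponent in Eq. 7 is $1-p$ times the average of $x_{\mathbf e}$ outside $U$. For $v\notin U$, it is $p$ times the average of $y_{\mathbf e}$ over $v+U$. By Jensen's inequality, the left side of Eq. 7 is at most the average over $\mathbf e\notin U$ of
$$p\exp((1-p)x_{\mathbf e})+(1-p)\exp(py_{\mathbf e}).$$
Write $\exp(x_{\mathbf e}/2)=1+s$ with $s\ge0$. Lemma 2 gives $\exp(y_{\mathbf e}/2)\le1-s$. The display is thus at most $p(1+s)^{2-2p}+(1-p)(1-s)^{2p}$. This equals $1$ at $s=0$, and its derivative is
$$2p(1-p)\big[(1+s)^{1-2p}-(1-s)^{-(1-2p)}\big]\le0.$$

(ii) Put $z(v,v')=\theta_{v+v'}(f(v')-f(v))$, which is antisymmetric. Let $g(v)=-c_{\rm tr}\mathbb E_{v'}\psi(z(v,v'))$ and $a_v=e^{g(v)}/\mathbb E e^{g}$. Symmetrizing over $v$ and $v'$ gives
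$$\log\mathbb E e^g=\mathbb E[a_vg(v)]-\mathbb E\phi(a_v)\le\frac{c_{\rm tr}}2\mathbb E R(a_v,a_{v'})-\mathbb E\phi(a_v).\tag{8}$$
For $\varepsilon\le1/2$, this is nonpositive by Eqs. 5 and 6.

For $\varepsilon>1/2$, show the erasure rate as a subscript of $R$. From the definition,
$$R_{1/2}(a,b)=\sup\{ax+by:e^x+e^y\le2\}.$$
Lemma 2 therefore gives $c_{\rm loc}(\varepsilon)R_\varepsilon\le R_{1/2}$. Proposition 1 gives $c_{\rm tr}(\varepsilon)=c_{\rm loc}(\varepsilon)c_{\rm tr}(1/2)$. Hence $c_{\rm tr}(\varepsilon)R_\varepsilon\le c_{\rm tr}(1/2)R_{1/2}$. The right side of Eq. 8 is then nonpositive by Eqs. 5 and 6 at rate $1/2$. ∎

## C Unwatermarked Text Is Rarely Robust

Let $M=|V|\ge2$. Fix $c$-admissible functions $f_1,\dots,f_T$, and draw independent uniform $v_t\in V$. For $\mathbf e\ne0$, define
$$X_t(\mathbf e)=f_t(v_t)-f_t(v_t+\mathbf e),\qquad \alpha_{\mathbf e}=\Pr_\xi\Big[\sum_t\xi_tX_t(\mathbf e)\le0\Big].$$
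Put $\alpha=\max_{\mathbf e\ne0}\alpha_{\mathbf e}$. This is a function of the $v_t$, and $\alpha\ge\varepsilon^T$.

**Lemma 4 (Negative moments).** *If $0<s<c_*:=(1-1/M)c$, then $\mathbb E\,\alpha^{-s}\le C(\varepsilon,M,c,s)$. The constant does not depend on $T$ or the $f_t$.*

*Proof.* Fix $\gamma\in(0,1/3)$ with $s<(1-3\gamma)c_*$. We bound $\Pr[\alpha\le e^{-u}]$ for large $u$. Put $b_0=\max\{\log(1/\varepsilon),\log(1/\rho)\}$.

**Tilting.** Fix the $v_t$, a vector $\mathbf e\ne0$, and $\theta\ge0$. Let
$$S=\sum_t\xi_tX_t(\mathbf e),\qquad\Psi_{\mathbf e}(\theta)=-\sum_t\psi(-\theta X_t(\mathbf e)).$$
Tilt the law of $\xi$ by the density $e^\Lambda$, where $\Lambda=\Psi_{\mathbf e}(\theta)-\theta S$. Under the tilt, $\Lambda$ has mean
$$I_{\mathbf e}(\theta)=\sum_t\iota(-\theta X_t(\mathbf e)),\qquad\iota(z)=z\psi'(z)-\psi(z).$$
Each summand lies in $[0,b_0]$ and is nondecreasing in $\theta$, since $\iota'(z)=z\psi''(z)$.

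Each coordinate's likelihood ratio $r$ is at most $e^{b_0}$, and
$$r\log^2r\le(2+\max\{0,\log r\})\,\phi(r).$$
For $r=e^{-z}\le1$, this says $z^2\le2(e^z-1-z)$. For $r=e^z\ge1$, it says $z-2+(2+z)e^{-z}\ge0$, which follows by differentiation. Thus $\Lambda$ has tilted variance at most $(2+b_0)I_{\mathbf e}(\theta)$.

We claim that, for $u\ge u_0(\varepsilon,\gamma)$,
$$\alpha_{\mathbf e}\le e^{-u}\ \text{ and }\ (1-2\gamma)u\le I_{\mathbf e}(\theta)\le(1-\gamma)u\quad\Longrightarrow\quad\Psi_{\mathbf e}(\theta)\ge(1-3\gamma)u.\tag{9}$$
By Chebyshev's inequality, the event $|\Lambda-I_{\mathbf e}(\theta)|\le\gamma u/2$ has tilted probability at least $1/2$. Its original probability is at least $\frac12e^{-(1-\gamma/2)u}>\alpha_{\mathbf e}$. It therefore contains a point with $S>0$. At that point $\Psi_{\mathbf e}(\theta)=\Lambda+\theta S\ge(1-3\gamma)u$.

**A grid of bounded size.** Let $\bar I_{\mathbf e}=\mathbb E I_{\mathbf e}$, a deterministic, continuous, nondecreasing and bounded function. For each integer $j\ge0$ with $j\gamma u/M<\bar I_{\mathbf e}(\infty)$, let $\theta_{\mathbf e,j}$ be the least solution of $\bar I_{\mathbf e}(\theta)=j\gamma u/M$.

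Each value of $v_t$ has probability $1/M$, so every increment of $I_{\mathbf e}$ is at most $M$ times the corresponding increment of $\bar I_{\mathbf e}$. Hence $I_{\mathbf e}$ grows by at most $\gamma u$ between consecutive grid points, and by at most $\gamma u$ after the last one.

Suppose $\alpha\le e^{-u}$. Erasing all positive terms of $S$ and keeping all negative ones has probability $\exp(-I_{\mathbf e}(\infty))$ and makes $S\le0$. Thus $I_{\mathbf e}(\infty)\ge u$. There is consequently a first index $j_{\mathbf e}$ with $I_{\mathbf e}(\theta_{\mathbf e,j_{\mathbf e}})\ge(1-2\gamma)u$, and Eq. 9 applies at that index.

Let $J=\lceil(M/\gamma)\max\{2,8b_0c\}\rceil$. If $j_{\mathbf e}>J$, then $I_{\mathbf e}(\theta_{\mathbf e,J})\le u$, which is at most half its mean. The summands are independent and lie in $[0,b_0]$. By Chernoff's bound, this event has probability at most $\exp(-J\gamma u/(8Mb_0))\le e^{-cu}$.

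**Union bound.** For any fixed choice of the $\theta_{\mathbf e}$, independence and Eq. 7 give
$$\mathbb E\exp\Big(\frac cM\sum_{\mathbf e\ne0}\Psi_{\mathbf e}(\theta_{\mathbf e})\Big)\le1 .$$
Apply Markov's inequality to each of the at most $(J+1)^M$ choices of indices. This yields
$$\Pr[\alpha\le e^{-u}]\le Me^{-cu}+(J+1)^Me^{-(1-3\gamma)c_*u}.$$
Integrating against $se^{su}\,du$ proves the lemma. ∎

## D Proof of Theorem 1

We first show that a narrow tree forces bits to be read together.

**Lemma 5 (Grouping).** *Fix $k\ge1$ and $\gamma\in(0,1)$, and let $d_0(k,\gamma)\le d\le L$. For every detector of width $d$, there are at least $(1-\gamma)L/k$ disjoint groups of $k$ bits such that every read set meets at most $(1+\gamma)d/k$ groups.*

*Proof.* Root the tree and contract each bag that is contained in its parent. Subdivide edges so that each nonroot bag has exactly one bit absent from its parent. Each bit is introduced at most once, so there are $O(L)$ nodes. Duplicating bags gives a tree with at most two children per node, still with $O(L)$ nodes.

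Let $s=\lfloor\gamma d/2\rfloor$. Repeatedly cut off a minimal rooted subtree with at least $s$ nodes, keeping the remainder as a final piece. There are $O(L/(\gamma d))$ pieces, each with fewer than $2s$ nodes. Merge each piece into one bag, which has at most $d+2s\le(1+\gamma)d$ bits. Duplicate bags again to get maximum degree three. The new tree has $O(L/(\gamma d))$ nodes, and every read set lies in one of its bags.

The *trace* of a bit is the subtree of bags containing it. The traces have total size $O(L/\gamma)$. So all but $\gamma L/2$ bits have traces with $O(\gamma^{-2})$ nodes. By the degree bound, there are at most $C_\gamma L/d$ subtrees this small.

Partition the bits with each small trace into groups of $k$. This discards at most $kC_\gamma L/d\le\gamma L/2$ further bits when $d$ is large. A bag contains every group that it meets, so it meets at most $(1+\gamma)d/k$ groups. ∎

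We use the following form of Finner's (1992) inequality. Let $g_1,\dots,g_G\ge0$ be functions of independent variables, where each variable is an argument of at most $r\ge1$ of the functions. Then
$$\mathbb E\prod_ig_i^{1/r}\le\prod_i(\mathbb Eg_i)^{1/r}.\tag{10}$$

*Proof of Theorem 1.* Let $\mathbb P$ and $\mathbb Q$ be the joint laws of the tables under unwatermarked and watermarked generation. Data processing gives $B\ge D_{\rm KL}(\mathbb Q\|\mathbb P)$. We bound this divergence.

Suppose there are $G$ disjoint groups of $k$ bits, with each read set meeting at most $r$ groups. Suppose also that every restriction of a table to a group is $c'$-admissible. Put $K'=G/r$, and fix $0<s<(1-2^{-k})c'$. Define
$$\alpha_i=\max_{\mathbf e}\Pr_\xi\Big[\sum_t\xi_t\big(F_t(m)-F_t(m+\mathbf e)\big)\le0\Big],\qquad Z=\frac sr\sum_{i=1}^G\log\frac1{\alpha_i},$$
where the maximum is over nonzero $\mathbf e$ supported on group $i$. Note that $Z\ge0$.

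**Without the watermark, $Z$ is small.** By Assumption 1, shifting the tables by independent uniform vectors $v_t$ leaves $\mathbb P$ unchanged. Condition on the unshifted tables, which fixes all read sets. Each $v_t$ then affects at most $r$ of the $\alpha_i$.

Conditioning further on the coordinates of the shifts outside group $i$, Lemma 4 gives $\mathbb E\alpha_i^{-s}\le C$. Eq. 10 now gives $\mathbb E_{\mathbb P}e^Z\le C^{K'}$.

**Recovery makes $Z$ large.** Fix the tables, and let $\sigma$ be the conditional probability of recovery. Recovery requires beating the maximizing competitor in every group. Each $\xi_t$ affects at most $r$ of these events. By Eq. 10,
$$\sigma\le\prod_i(1-\alpha_i)^{1/r}\le\exp\Big(-\frac1r\sum_i\alpha_i\Big).$$
If $\sigma\ge\gamma$, the average of the $\alpha_i$ is at most $\log(1/\gamma)/K'$. Jensen's inequality then gives $Z\ge sK'\log(K'/\log(1/\gamma))$. Moreover, $\mathbb Q(\sigma\ge\gamma)\ge P_{\rm rec}-\gamma$.

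For $K'\ge\log(1/\gamma)$, the variational formula for KL divergence yields
$$D_{\rm KL}(\mathbb Q\|\mathbb P)\ge\mathbb E_{\mathbb Q}Z-\log\mathbb E_{\mathbb P}e^Z\ge(P_{\rm rec}-\gamma)\,sK'\log\frac{K'}{\log(1/\gamma)}-K'\log C.\tag{11}$$

**The three cases.**

(a) Take $k=1$, $G=L$ and $r=d$. A function of one bit is a constant plus a nonnegative multiple of a point indicator. Lemma 3(i) gives $c'=2c_{\rm loc}$, so any $s<c_{\rm loc}$ is allowed.

(b) Take the groups from Lemma 5, so that $K'\ge K(1-\gamma)/(1+\gamma)$. Lemma 3(ii) gives $c'=c_{\rm tr}$.

(c) Use groups of $j$ consecutive symbols. Then $k=j\log_2q$, $G=\lfloor N/j\rfloor$ and $r=w/j+2$, so $K'\sim K$. A restricted table is zero or a coset indicator. Lemma 3(i) gives $c'=2c_{\rm loc}$.

In Eq. 11, first let $K\to\infty$, together with $d\to\infty$ in cases (b) and (c). Then let $\gamma\to0$ and let $s$ increase to its bound. Finally, in cases (b) and (c), let the group size grow. ∎

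**Remark (Replacement by noise).** Theorem 1 also holds if erased tables are replaced by fresh, independent, translation-invariant tables with permitted read sets. Condition on the new read sets. Each step then affects at most $2r$ groups. Given $\xi$, the new contribution to each margin is symmetric, so group $i$ fails with probability at least $\alpha_i/2$. Thus $\sigma\le\exp(-\sum_i\alpha_i/(4r))$, which changes only lower-order terms in Eq. 11.

## E Proof of Theorem 2

We prove the bound with a relative error $O(\gamma)$, which suffices after rescaling $\gamma$. We omit integer rounding of the phase lengths, which tend to infinity.

### E.1 The Two Designs

A map $A$ *separates* $\mathbf e$ if $A\mathbf e\ne0$. Let $\pi_{\mathbf e}$ be the probability of this event. For each design we choose a set of nonzero *patterns* and a lower bound $\pi$ on their separation probabilities. With $u_{\mathbf e}=(\pi_{\mathbf e}/\pi)\log L$, they satisfy:

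- **(D1)** Every nonzero vector is a sum of patterns, of which each possible map separates at most one.
- **(D2)** For each fixed $s>0$, the sum over patterns obeys $\sum_{\mathbf e}\exp(-su_{\mathbf e})\le L^{1-s+o(1)}$.

By (D1), the margin against any competitor is a sum of pattern margins. It therefore suffices to beat $m+\mathbf e$ for every pattern $\mathbf e$.

**Window design.** Take $q=2^h$, $w=\lfloor d/h\rfloor$ and $N=\lceil L/h\rceil$, padding with zeros. Choose one of the $N+w-1$ zero-terminated windows uniformly, and apply a uniform $\mathbb F_q$-linear functional to it.

Patterns are the nonzero vectors whose successive nonzero symbols are less than $w$ apart. Splitting at larger gaps gives (D1). There are at most $Nq^{j+1}$ patterns whose first and last nonzero symbols are $j$ apart. Each meets exactly $w+j$ windows. Thus we may take
$$\pi=\frac{(1-1/q)w}{N+w-1}\sim\frac{1-1/q}K,\qquad u_{\mathbf e}=(1+j/w)\log L .$$
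The sum in (D2) is at most $qNL^{-s}\sum_{j\ge0}(qL^{-s/w})^j=O(L^{1-s})$, since $w=o(\log L)$.

**Block design.** Take $q=2$ and $n=\lceil\sqrt{d\log L}\rceil$. Split the payload into $\lceil L/(n-1)\rceil$ blocks of at most $n-1$ bits, and pad each to $n$ positions with zeros. Choose a block uniformly and take the parity of a uniform $d$-subset of its positions.

Patterns are the nonzero vectors supported on one block, so (D1) holds. For a pattern, fix one nonzero position and one padding position. The subset contains exactly one of these with probability $2d(n-d)/(n(n-1))$. On that event, exchanging the two positions flips the parity. We may therefore take
$$\pi=\frac{d(n-d)}{n(n-1)\lceil L/(n-1)\rceil}\sim\frac1K .$$
There are at most $L2^n=L^{1+o(1)}$ patterns, which gives (D2).

### E.2 One Step

For a fixed text, $\chi_t(y_t)$ is uniform and independent of $(A_t,W_t)$. The tables in Eq. 3 therefore satisfy Assumption 1.

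Our marking decisions will not depend on the current coloring. Given the past and $(A_t,W_t)$, the mass of the red color under $p_t$ has mean $1/q$ and variance at most $\omega$. All other colors are exchangeable. As $\omega\to0$, a marked step has the following limits, uniformly over histories:

- the red color has probability $a/(q-1+a)$;
- each other color has probability $1/(q-1+a)$;
- the expected KL cost is $\phi_q(a)/(q-1+a)$.

Here
$$\phi_q(a)=a\log a+(q-1+a)\log\frac q{q-1+a}\le\phi(a).$$
A marked step never costs more than $\log(1/a)$. At an unmarked step the observed color is exactly uniform.

Let $\theta>0$ attain $R(a,1)=-a\psi(\theta)-\psi(-\theta)$, and put $g(x)=-\psi(-\theta x)$. Since $0<\psi'<1$ and $\psi''\le1/4$,
$$|g(x)|\le\theta|x|,\qquad g(x)\ge\rho\theta x-\theta^2x^2/8.\tag{12}$$
Define $X_t(\mathbf e)=F_t(m)-F_t(m+\mathbf e)$ and $\Psi(\mathbf e)=\sum_tg(X_t(\mathbf e))$. Markov's inequality gives
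$$\Pr_\xi\Big[\sum_t\xi_tX_t(\mathbf e)\le0\Big]\le\exp(-\Psi(\mathbf e)).\tag{13}$$

### E.3 The Encoder and Its Recovery Probability

Fix $a$, $q$ and $\gamma$. We then choose a small $\tau$, followed by small $\eta$ and $\omega$. Set
$$C_0=\frac{(1+5\gamma)(q-1+a)}{R(a,1)},\qquad T=\frac{C_0\log L}{\eta^{3/2}\pi}.$$
The expected number of heavy steps separating $\mathbf e$ is $C_0u_{\mathbf e}$. The encoder works as follows.

1. During the first $(1-\tau)T$ steps, mark exactly the heavy steps.
2. Flag each pattern for which those heavy steps contribute less than $(1+3\gamma)u_{\mathbf e}$ to $\Psi(\mathbf e)$.
3. During the last $\tau T$ steps, mark exactly the steps that separate a flagged pattern.

Write $\mathbb E_t$ for expectation given the tokens and keyed data before step $t$. Suppose adapted variables satisfy $|U_t|\le1/\lambda$ and $\sum_t\mathbb E_tU_t^2\le v$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives
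$$\Pr\Big[\sum_t(U_t-\mathbb E_tU_t)\le-x\Big]\le\exp(-\lambda x+\lambda^2v).\tag{14}$$
Fix a pattern $\mathbf e$ and write $u=u_{\mathbf e}$.

**Flags are rare.** For small $\tau$ and $\omega$, the conditional means of the first-phase heavy contributions sum to at least $(1+4\gamma)u$. Their conditional second moments sum to at most $\theta^2C_0u$. By Eq. 14, the pattern is flagged with probability at most $e^{-su}$, for a constant $s>0$.

**Heavy steps do bounded harm.** A binomial variable with mean $\mu$ is at least $x\ge\mu$ with probability at most $(e\mu/x)^x$. Put $C_1=\max\{2,e^2C_0\}$. For small $\tau$, the following both hold except with probability $2e^{-2u}$:

- at most $C_1u$ heavy steps separate $\mathbf e$;
- at most $\gamma u/\theta$ of them lie in the second phase.

On this event, all heavy steps together contribute at least $-\theta C_1u$. Those in the second phase contribute at least $-\gamma u$.

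**Light steps repair flags.** The light contributions are bounded by $\theta\eta$. Their conditional second moments sum to at most $\theta^2C_0\sqrt\eta\,u$. Apply Eq. 14 with $\lambda=6/\gamma$ and $x=\gamma u/2$, and use Eq. 12. For small $\eta$, except with probability $e^{-2u}$, their sum is at least
$$\rho\theta\sum_t\mathbb E_t\big[X_t(\mathbf e)\mathbf 1\{W_t=\eta\}\big]-\gamma u.\tag{15}$$
Every expectation here is nonnegative. If $\mathbf e$ is flagged, each second-phase expectation is at least $\pi_{\mathbf e}\eta(1-a)/(2q)$. For small $\eta$, the first term of Eq. 15 is then at least
$$\frac{\rho\theta\tau C_0(1-a)}{2q\sqrt\eta}\,u\ge(\theta C_1+1+3\gamma)u .$$

Whether or not the pattern is flagged, we obtain $\Psi(\mathbf e)\ge(1+\gamma)u$ outside an event of probability $3e^{-2u}$. By Eq. 13 and (D2), the total failure probability is at most
$$\sum_{\mathbf e}\big(3\exp(-2u_{\mathbf e})+\exp(-(1+\gamma)u_{\mathbf e})\big)=o(1).$$

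### E.4 Cost and Complexity

By Chebyshev's inequality for martingales, with probability $1-o(1)$ the first phase costs at most
$$(1+O(\gamma))\,\frac{\phi_q(a)}{R(a,1)}\cdot\frac{\log L}\pi.\tag{16}$$
The second phase has expected cost at most
$$T\log(1/a)\sum_{\mathbf e}\pi_{\mathbf e}\exp(-su_{\mathbf e})=O\Big(\sum_{\mathbf e}u_{\mathbf e}\exp(-su_{\mathbf e})\Big)\le L^{1-s/2+o(1)} .$$
By Markov's inequality, it costs $o(K\log K)$ with probability $1-o(1)$.

Now let the encoder stop marking if the next step would exceed the budget. This enforces the budget on every trajectory and changes the output with probability $o(1)$.

It remains to optimize Eq. 16, using $\log L\sim\log K$. For windows, choose $a$ near the infimum in Eq. 2 and take $q$ large. The constant approaches $c_{\rm tr}$.

For blocks, the ratio $\phi_2(a)/R(a,1)$ tends to $\log2/\log(1/\varepsilon)$ as $a\to0$. It tends to $\beta$ as $a\to1$, because the second derivatives at $1$ are $1/2$ and $1/(2\beta)$. The better limit is $c_{\rm loc}$.

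In the block design, flagging and decoding enumerate $2^n=L^{o(1)}$ vectors per block. In the window design, patterns are the trellis paths from a departure from the zero state to the first return. Both the first-phase contribution and $u_{\mathbf e}$ are additive along such paths. One forward–backward pass therefore finds every branch that lies on a flagged pattern. Each later step checks $q^w=L^{o(1)}$ branches, and decoding uses the Viterbi algorithm. ∎

## F Proof of Theorem 3

**Lower bound.** Data processing gives $B\ge T\,D_{\rm KL}(\nu\|\mu)$. Recovery requires every bit to be read, so $T\ge K\to\infty$.

Fix $\varepsilon'\in(\varepsilon,1)$, and put $\rho'=1-\varepsilon'$ and $T'=\lceil T\rho/\rho'\rceil$. Consider $T'$ independent tables from $\nu$, erased at rate $\varepsilon'$. Given the number of survivors, the failure probability is the same as in the original experiment.

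The survivor counts have laws $\mathrm{Bin}(T,\rho)$ and $\mathrm{Bin}(T',\rho')$. Their means differ by at most one, and both variances have order $T$. By the local central limit theorem, their mass functions are within a constant factor on $|n-T\rho|\le C\sqrt T$, for each fixed $C$. The remaining mass is $O(C^{-2})$. Hence recovery also succeeds with probability $1-o(1)$ in the new experiment.

Appendix D uses only the joint laws of the tables, so it applies to $\nu^{\otimes T'}$ and $\mu^{\otimes T'}$. With $c(\varepsilon')$ the relevant constant from Theorem 1, it gives
$$B\ge\frac T{T'}\,(c(\varepsilon')-o(1))K\log K=\Big(\frac{\rho'c(\varepsilon')}\rho-o(1)\Big)K\log K .$$
As $\varepsilon'\to1$, we have $\rho'c_{\rm loc}(\varepsilon')\to\log2$ and $\rho'c_{\rm tr}(\varepsilon')\to1$.

**Upper bound.** Use either design with $W_t=1$, and mark every step. By Appendix E.2, for small $\omega$,
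$$\mathbb E_t\,a^{\xi_tX_t(\mathbf e)/2}\le1-(1-\gamma)\,\rho\,\pi_{\mathbf e}\frac{(1-\sqrt a)^2}{q-1+a}.$$
Choose
$$T=\frac{(1+\gamma)(q-1+a)\log L}{(1-\gamma)\rho\pi(1-\sqrt a)^2}.$$
Each pattern then causes failure with probability at most $\exp(-(1+\gamma)u_{\mathbf e})$. By (D2), $P_{\rm rec}\to1$. The expected cost is at most
$$(1+O(\gamma))\,\frac{\phi_q(a)}{\rho(1-\sqrt a)^2}\cdot\frac{\log L}\pi .$$
Let $a\to0$. The block design gives $(\log2)/\rho$, and the window design gives $1/\rho$ as $q\to\infty$. ∎
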